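# How deep can correlated noise let a network be? Sharp limits with few inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analogue neural networks suffer from noise that is private to each neuron and from noise that is shared by a whole layer. Averaging removes the first kind. Cancelling the second requires negative weights, which some hardware provides only at a cost. Here we ask how far an input can propagate when few neurons per layer have negative outgoing weights. We consider layered networks of width $n$ with a bounded monotone activation function and both kinds of additive Gaussian noise, and we optimize over weights, input code and readout. If all weights are nonnegative, carrying $B$ bits through $L$ layers takes width $n=B\exp(RL+O(\sqrt L))$, where $R$ is the $\varepsilon$-entropy of the correlated noise. We also determine the Gaussian profile of this transition. A fixed number of input-free "ghost" neurons only changes the constants. Inhibitory neurons that receive input can change the law. For smooth sigmoids, $k$ of them preserve one bit to depth $(n/k)^{\Theta(k/\sigma_U^2)}$, where $\sigma_U^2$ is the uncorrelated noise variance, provided $k/\sigma_U^2$ and $n/k$ are large enough. For one inhibitory neuron and the probit activation, the boundary between logarithmic and polynomial depth tends to $\sigma_U^2=1/(2\pi e)$ as the correlated noise becomes strong.

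## I. Introduction

In an analogue deep neural network (DNN), every layer adds noise. Part of it arises independently in each neuron. Another part comes from a shared resource, such as a power supply or a pump laser, and displaces all neurons of a layer together. The hardware may also restrict the connections. Optical intensities and electrical conductances are nonnegative, so subtraction needs extra components.

Semenova, Larger and Brunner [1] studied both kinds of noise, starting from networks with uniform positive weights. They found that uncorrelated noise averages out and that the signal-to-noise ratio (SNR) approaches a limit as layers are added. Semenova and Brunner [2] then proposed pooling against uncorrelated noise and ghost neurons against correlated noise. A ghost neuron receives no input, and its output is subtracted from the rest of its layer.

A bounded SNR, however, does not say whether the output still depends on the input. That dependence has been studied for unrestricted connections. Bounded networks with Gaussian noise eventually forget their input [3], and contraction inequalities quantify the loss in cascades of noisy stages [4,5]. In terms of the width, such bounds allow a depth of $e^{O(n)}$. For independent, sufficiently weak noise this order is attained, even with majority gates [6]. Reference [5] also treats a weak layer-wide bit flip, as a perturbation.

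On the other hand, order-preserving Markov chains contract geometrically under a splitting condition [7,8]. This is the closest earlier idea, and in our model it gives a logarithmic bound on the depth, with a constant that is not sharp. Restrictions on signs have otherwise been studied mainly for noiseless computation [9,10].

Here we ask how much depth each inhibitory neuron buys. Without inhibition we find the exact answer to second order: preserving the input costs as much as compressing the history of the correlated noise. The quantities that appear are the $\varepsilon$-entropy [11] and its dispersion [12,13]. With inhibition we identify a logarithmic and a polynomial regime, and determine the order of the exponent in the latter. We are not aware of earlier results of either kind.

## II. Networks and their noise

### A. Layered networks

We use the model of [1] with additive noise. The layers $\ell=0,\dots,L$ have $n$ neurons each, with states $x_\ell\in[0,1]^n$ and outputs $y_\ell$:

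$$
y_\ell=x_\ell+\xi_\ell\mathbf 1+\eta_\ell,\qquad x_{\ell+1}=f(W^{\ell+1}y_\ell+b_{\ell+1}).\tag{1}
$$

The activation $f$ is nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Weights and biases may have any size and may vary between layers.

A neuron is *excitatory* if all its outgoing weights are nonnegative. In a *$k$-network*, all but $k$ neurons of each layer are excitatory. We call the remaining $k$ *inhibitory*, although their weights may have either sign. The symmetric DNNs of [1] are $0$-networks.

### B. Noise and readout

The correlated noise $\xi_\ell\sim N(0,\sigma_C^2)$ and the uncorrelated noise $\eta_\ell\sim N(0,\sigma_U^2I)$ are independent of each other and across layers. Both variances are positive. In the notation of [1], $\sigma_C^2=2D_A^C$ and $\sigma_U^2=2D_A^U$.

A uniformly random message of $B\ge1$ bits is encoded arbitrarily in $x_0$. An arbitrary, possibly randomized, readout guesses it from $y_L$. If the guess is correct with probability $p$, the *advantage* is $(p-2^{-B})/(1-2^{-B})$.

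Let $A_k(n,B,L)$ be the supremum of the advantage over all $k$-networks, codes and readouts. It is nonincreasing in $L$ and nondecreasing in $n$ and $k$. The *memory depth* is

$$
L_k(n)=\sup\{L:\ A_k(n,1,L)\ge 1/2\}.
$$

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $Z$ is a standard normal variable.

## III. Noise in excitatory DNNs

### A. The price of one layer

A neuron with threshold $t$ passes on a bit $c\in\{0,1\}$ if $t$ lies between $\xi$ and $\xi+1$. This suggests the quantity

$$
R=\min_\rho\ \mathrm E\big[-\log\rho([\xi,\xi+1])\big],\qquad \xi\sim N(0,\sigma_C^2),\tag{2}
$$

where $\rho$ ranges over probability distributions of thresholds. It is the rate-distortion function of $\xi$ for a maximum error of $1/2$, also known as its $\varepsilon$-entropy [11]. For a minimizer $\rho$, put

$$
j(s)=-\log\rho([s,s+1]),\qquad V=\operatorname{Var}j(\xi).
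$$

Both $R$ and $V$ are positive and finite, and depend only on $\sigma_C$ (Lemma 1).

**Theorem 1.** There is a constant $C=C(\sigma_C,\sigma_U)$ such that, for every activation $f$, all $n,B\ge1$ and all $L\ge2$,

$$
\left|A_0(n,B,L)-\Phi\!\left(\frac{\log(n/B)-RL}{\sqrt{VL}}\right)\right|\le C\,\frac{\log L}{\sqrt L}.\tag{3}
$$

In particular, $L_0(n)=R^{-1}\log n+O(\log\log n)$.

Each layer therefore multiplies the required width by $e^R$. The factor depends neither on the activation nor on the strength of the uncorrelated noise. It satisfies

$$
e^R\ge\sigma_C\sqrt{2\pi e}.\tag{4}
$$

Our construction guesses the noise history. It consists of about $e^{RL}$ disconnected copies, each with its own sequence of thresholds. A copy whose guesses are all good enough delivers the message. The converse shows that connecting the copies, or using analogue values, gains nothing to the order displayed in (3).

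### B. Ghost neurons

The mean output of $k$ inhibitory neurons has uncorrelated noise of variance $1/\kappa$, where

$$
\kappa=k/\sigma_U^2 .
$$

**Corollary 2.** Suppose that the $k$ inhibitory neurons are ghosts, meaning that their states are fixed constants in every layer. Then the optimal advantage equals $A_0(n-k,B,L)$ with $\sigma_C^2$ replaced by $(\sigma_C^{-2}+\kappa)^{-1}$.

For fixed $k$, the memory depth with ghost neurons is thus still logarithmic in the width, however weak their own noise is.

## IV. Noise in DNNs with inhibitory neurons

### A. Logarithmic and polynomial depth

Now the inhibitory neurons may receive input. The following quantity bounds the information per layer that their outputs carry about the correlated noise:

$$
\Gamma=\tfrac12\log(1+\kappa\sigma_C^2)+
\begin{cases}
1/\big(8(\sigma_U^2+\sigma_C^2)\big),&k=1,\\
\kappa/8,&k\ge2.
\end{cases}\tag{5}
$$

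We call $f$ a *smooth sigmoid* if it is continuously differentiable and $f'(x)\ge c_0e^{-c_1x^2}$ for some $c_0,c_1>0$. For such $f$, define

$$
\kappa_f=\exp\Big(-2\sup_{w>0,\,b}\mathrm E\log\big[wf'(wZ+b)\big]\Big).\tag{6}
$$

**Theorem 3.** Let $k\ge1$.

**(a)** Fix $f$, $k$, $\sigma_C$ and $\sigma_U$. If $\Gamma<R$, then $L_k(n)=\Theta(\log n)$.

**(b)** Fix a smooth sigmoid $f$, and $k$, $\sigma_C$ and $\sigma_U$. If $\kappa>\kappa_f$, there are $c,C>0$ such that $n^c\le L_k(n)\le n^C$ for all large $n$.

**(c)** For a smooth sigmoid $f$ there are $c,C>0$, depending only on $f$ and $\sigma_C$, such that

$$
(n/k)^{c\kappa}\le L_k(n)\le(n/k)^{C\kappa}\qquad\text{whenever }\kappa\ge C\text{ and }n\ge Ck.\tag{7}
$$

At fixed noise levels, (7) interpolates between polynomial depth for constant $k$ and depth $e^{\Theta(n)}$ for $k$ proportional to $n$.

The networks behind the polynomial lower bounds are simple. They have three uniform pools, the same weights in every layer, a gain independent of $n$, and a linear readout. Their inhibitory neurons receive the same input as a pool of reference neurons. Subtracting them therefore removes the reference level as well as the correlated noise, and the remaining signal can be amplified.

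### B. The threshold for a single inhibitory neuron

The function $wf'(w\,\cdot+b)$ is a probability density. Gibbs' inequality therefore gives $\kappa_f\ge2\pi e\approx17.08$, with equality for the probit activation $f=\Phi$.

For the shifted sigmoid of [1], $f'(x)=\frac\alpha2\big(1+\alpha^2(x-\frac12)^2\big)^{-3/2}$. Taking $\alpha w=1/\sqrt2$ and $b=1/2$ and applying Jensen's inequality gives $\kappa_f\le27$ for every $\alpha>0$. The noise level $D_A^U=10^{-4}$ used there corresponds to $\kappa=5000$ already for $k=1$.

Theorem 3 and (4) give the following.

**Corollary 4.** Let $k=1$ and $f=\Phi$. The memory depth is polynomial in $n$ if $\sigma_U^{-2}>2\pi e$. It is logarithmic if

$$
(\sigma_U^{-2}+\sigma_C^{-2})\exp\frac1{4(\sigma_U^2+\sigma_C^2)}<2\pi e .
$$

The two conditions meet as $\sigma_C\to\infty$. The limiting threshold $\sigma_U^2=1/(2\pi e)$ is the point where the inhibitory neuron's own noise has the same differential entropy as the uniform distribution on the range of $f$.

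## V. Discussion and conclusion

We have shown that under correlated noise the number of inhibitory neurons governs how depth scales with width. Excitatory networks need a width exponential in their depth, even when their SNR stays bounded. A fixed number of ghost neurons lowers the exponent. A single sufficiently quiet inhibitory neuron that receives input makes polynomial width sufficient for one bit.

The limits apply to the best possible network, and hence to every training method. They are restrictive when the correlated noise is a sizeable fraction of the neurons' range. For $\sigma_C=1$, each excitatory layer costs a factor of more than four in width. At the noise levels simulated in [1], $R$ is extremely small, and the limit lies far beyond practical depths.

Three questions remain open. For finite $\sigma_C$ we have not closed the gap between parts (a) and (b) of Theorem 3. We have not determined the best constants in (7). Finally, our proofs cover neither multiplicative noise nor unbounded activations.

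## VI. Methods

### A. The optimal distribution of thresholds

**Lemma 1.** The minimum in (2) is attained, and $j$ is unique almost everywhere. For every $t\in\mathbb R$,

$$
\mathrm E\big[e^{j(\xi)}\,1\{\xi\le t\le\xi+1\}\big]\le1.\tag{8}
$$

Moreover, $\mathrm Ee^{j(\xi)/2}<\infty$, $R>0$, $V>0$, and (4) holds.

Inequality (8) is the usual optimality condition of rate-distortion theory and log-optimal investment [14]. We include its proof.

*Proof.* A Laplace distribution shows that the infimum is finite. A minimizing sequence has a subsequence converging vaguely to a measure $\rho$ of mass at most one. The masses of compact intervals are upper semicontinuous, so Fatou's lemma shows that $\rho$ has value at most the infimum. Its mass is one, since otherwise normalization would lower the value. Strict convexity of $-\log$ gives uniqueness of $q(s)=\rho([s,s+1])$.

Put $Y=1\{\xi\le t\le\xi+1\}/q(\xi)$. Comparing $\rho$ with $(1-\epsilon)\rho+\epsilon\delta_t$ gives

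$$
\mathrm E\big[\epsilon^{-1}\log(1-\epsilon+\epsilon Y)\big]\le0 .
$$

The integrand is at least $-2$ for $\epsilon\le1/2$. Fatou's lemma gives $\mathrm EY\le1$, which is (8).

By (8) and Cauchy–Schwarz,

$$
\mathrm Ee^{j(\xi)/2}\le\sum_{r\in\mathbb Z}P(r\le\xi\le r+1)^{1/2}<\infty .
$$

Finally, $\int q(s)\,ds=1$. Hence the nonnegative function $j$ is not almost everywhere constant, so $R,V>0$. Gibbs' inequality for the density $q$ gives (4). ∎

### B. How much one neuron can depend on the input

Consider a $k$-network. Let $z_\ell\in\mathbb R^k$ denote the outputs of its inhibitory neurons, and let $\eta_\ell^E$ denote the uncorrelated noise of its excitatory neurons. Put $\omega_\ell=(\xi_\ell,\eta^E_\ell,z_\ell)$.

Treat the $\omega_\ell$ as given numbers. For an input $x_0=u$, Eq. (1) then defines states $X_\ell^u$, with $z_\ell$ substituted for the inhibitory outputs. The state $X^u_\ell$ is a function of $u$ and $\omega_0,\dots,\omega_{\ell-1}$. It is nondecreasing in $u$, because all weights leaving excitatory neurons are nonnegative. For every input, $X^u_{\ell,i}$ therefore lies in the same interval, of length

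$$
\Delta_{\ell,i}=X^{\mathbf 1}_{\ell,i}-X^{\mathbf 0}_{\ell,i}\in[0,1].
$$

**Lemma 2.** Let $\varphi\ge0$ satisfy $\mathrm E[\varphi(\xi)1\{\xi\le t\le\xi+1\}]\le1$ for all $t$. Fix all $z_r$ and $\eta_r^E$, and average over independent $\xi_r\sim N(0,\sigma_C^2)$. Then every neuron $i$ of every layer $\ell$ satisfies

$$
\mathrm E\Big[\Delta_{\ell,i}\prod_{r<\ell}\varphi(\xi_r)\Big]\le1 .
$$

*Proof.* For $r<\ell$, let $g_r(s)$ be the state that this neuron would have if the excitatory outputs of layer $r$ were $s\mathbf 1+\eta_r^E$. The function $g_r$ is nondecreasing. It depends on $\xi_{r+1},\dots,\xi_{\ell-1}$, but not on $u$ or on $\xi_0,\dots,\xi_r$. Since all states of layer $r$ lie in $[0,1]$,

$$
g_r(\xi_r)\le X^{\mathbf 0}_{\ell,i}\le X^{\mathbf 1}_{\ell,i}\le g_r(\xi_r+1).
$$

Fix $v\in(0,1)$, and put $t_r=\inf\{s:g_r(s)>v\}$, allowing infinite values. Then

$$
1\{X^{\mathbf 0}_{\ell,i}\le v<X^{\mathbf 1}_{\ell,i}\}\le\prod_{r<\ell}1\{\xi_r\le t_r\le\xi_r+1\}.
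$$

Multiply by $\prod_r\varphi(\xi_r)$, and integrate over $\xi_0$, then $\xi_1$, and so on. When $\xi_r$ is integrated, none of the remaining $t_r,t_{r+1},\dots$ depends on it. Each integration thus contributes a factor of at most one. Integrating over $v$ finishes the proof. ∎

We use two choices of $\varphi$. The first is $e^j$, which is allowed by (8). The second is the constant $1/\theta$, where $\theta=P(|\xi|\le1/2)<1$. It gives $\mathrm E\Delta_{\ell,i}\le\theta^\ell$, the classical splitting estimate [7,8].

### C. The upper bound in Theorem 1

Let $F_L$ be the distribution function of $\sum_{\ell<L}j(\xi_\ell)$. By Lemma 1 and the Berry–Esseen theorem,

$$
\sup_t\Big|F_L(t)-\Phi\Big(\frac{t-RL}{\sqrt{VL}}\Big)\Big|=O(L^{-1/2}).\tag{9}
$$

Here and in the next subsection, implied constants depend only on $\sigma_C$ and $\sigma_U$.

Reveal all noise except $\eta_L$ to the readout. This noise is independent of the message. Given it, $y_L$ is a known translate of $X_L^u+\eta_L$. A variable confined to an interval of length $\Delta\le1$ has variance at most $\Delta/4$. The Gaussian channel bound therefore shows that the conditional mutual information $\mathcal I$ between the message and $y_L$ obeys

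$$
\mathcal I\le\frac1{8\sigma_U^2}\sum_i\Delta_{L,i}.
$$

Put $\iota=\mathcal I/B$. By the inequalities of Pinsker and Fano, the conditional success probability is at most $2^{-B}+\sqrt{\iota B/2}$, and also at most $\iota/\log2+1/B$. Use the first bound if $B\le\iota^{-1/3}$ and the second otherwise. In both cases the success probability is at most $2^{-B}+3\iota^{1/3}$.

Let $\mathcal G$ be the event that $\sum_{\ell<L}j(\xi_\ell)>\log(n/B)+3\log L$. Lemma 2 with $\varphi=e^j$ gives

$$
\mathrm E\Big[1_{\mathcal G}\sum_i\Delta_{L,i}\Big]\le BL^{-3}.
$$

By Jensen's inequality, $\mathrm E[1_{\mathcal G}\,\iota^{1/3}]=O(1/L)$. The success probability is thus at most $P(\mathcal G^c)+2^{-B}P(\mathcal G)+O(1/L)$, which means

$$
A_0(n,B,L)\le F_L\big(\log(n/B)+3\log L\big)+O(1/L).
$$

Together with (9), this is the upper bound in (3).

### D. The lower bound in Theorem 1

We may assume that $L$ is large. Set

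$$
h=L^{-2},\qquad\delta=L^{-4},\qquad J=\min\Big\{\Big\lfloor\frac n{12BL^{10}}\Big\rfloor,\ \lceil e^{2RL}\rceil\Big\}.
$$

If $J=0$, the Gaussian term in (3) is $O(L^{-1/2})$ and there is nothing to prove.

**Architecture.** A *line* consists of one pool of $L^{10}$ neurons in each layer. Each neuron of its pool in layer $\ell+1$ computes $f(w(\bar y_\ell-t_\ell))$, where $\bar y_\ell$ is the mean output of the preceding pool. Choose the gain so that $f(-w\delta/2)\le\delta/4$ and $f(w\delta/2)\ge1-\delta/4$.

A *bank* consists of $10B+2$ lines with the same thresholds $t_0,\dots,t_{L-1}$. Two of them are pilots, initialized to $0$ and $1$. The others carry a codeword from a binary code with $2^B$ words, length $10B$ and relative distance at least $1/4$. Such a code exists by the Gilbert–Varshamov bound. We use $J$ banks, all with the same codeword.

**Thresholds.** For each layer, take an independent, uniformly shifted grid of mesh $h$. For each bank and layer, draw an independent sample from the minimizer $\rho$ and round it down to that layer's grid. This is the threshold. It suffices to bound the success probability averaged over these choices.

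Call a bank *alive* if $\xi_\ell<t_\ell<\xi_\ell+1$ for all $\ell<L$. Let $\xi_\ell^+$ be $\xi_\ell$ rounded up to the grid. Since $1/h$ is an integer, almost surely a threshold lies in $(\xi_\ell,\xi_\ell+1)$ exactly when its unrounded sample lies in $[\xi_\ell^+,\xi_\ell^++1)$. Given the noise and the grids, the banks are therefore alive independently, each with probability $\exp(-\sum_\ell j(\xi^+_\ell))$.

The differences $\xi_\ell^+-\xi_\ell$ are uniform on $[0,h]$ and independent of the noise. Hence the laws of $(\xi^+_\ell)_{\ell<L}$ and $(\xi_\ell)_{\ell<L}$ differ by $O(Lh)$ in total variation. It follows that

$$
P(\text{some bank is alive})\ge F_L(\log J-\log L)-O(1/L).\tag{10}
$$

**Uncorrelated noise.** Except with probability $2/L$, every $\xi_\ell$ with $\ell<L$ is at distance at least $\delta$ from its grid, and then so is $\xi_\ell+1$. Call a line *sound* if the mean uncorrelated noise of each of its pools is at most $\delta/4$ in absolute value. A line fails to be sound with probability at most

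$$
\beta=2(L+1)\exp\big(-L^2/(32\sigma_U^2)\big).
$$

When the distance condition holds, induction shows that a sound line stays within $\delta/4$ of the ideal recursion $c\mapsto1\{c+\xi_\ell>t_\ell\}$. In a living bank this recursion is always the identity. In any other bank, one of its steps is constant, so the two pilots have the same ideal final value.

**Readout.** Select the first bank whose pilots have final mean outputs differing by more than $1/2$. Subtract the mean output of its $0$-pilot from that of each data line, which removes $\xi_L$. Then round and decode. If no bank qualifies, guess uniformly.

All pilots are sound except with probability $2J\beta=O(1/L)$. The first living bank is determined independently of the uncorrelated noise. By Markov's inequality, fewer than $1/8$ of its data lines are unsound, except with probability $8\beta$.

Outside these exceptional events, the readout is correct if some bank is alive and guesses uniformly otherwise. The advantage is therefore at least the probability in (10), minus $O(1/L)$. Either $\log J=\log(n/B)-O(\log L)$ or $\log J\ge2RL$. In both cases (9) gives the lower bound in (3).

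The formula for $L_0(n)$ follows from (3) with $B=1$ and monotonicity in $L$. ∎

### E. Ghost neurons

For ghost neurons, write $\xi_\ell=\mathrm E[\xi_\ell\mid z_\ell]+\tilde\xi_\ell$. The first term is affine in $z_\ell$. The second is independent of $z_\ell$ and is Gaussian with variance $(\sigma_C^{-2}+\kappa)^{-1}$.

The $z_\ell$ are independent of the message. Conditional on all of them, the excitatory neurons form a $0$-network of width $n-k$ with correlated noise $\tilde\xi_\ell$ and modified biases. This gives one inequality in Corollary 2.

Conversely, the ghosts' outgoing weights and the readout can cancel the affine term exactly. Any $0$-network with noise $\tilde\xi_\ell$ can therefore be simulated. ∎

### F. Upper bounds with inhibition

We write $\mathrm{KL}$ for relative entropy. The next lemma combines the Bretagnolle–Huber argument with Doeblin's contraction argument.

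**Lemma 3.** Suppose that for every $k$-network of width $n$ and depth $m$, and any two inputs, the two laws $P,P'$ of $y_m$ admit a law $\nu$ with

$$
\mathrm{KL}(\nu\|P)+\mathrm{KL}(\nu\|P')\le K.
$$

Then $L_k(n)\le3(m+1)e^K$.

*Proof.* Jensen's inequality under $\nu$ gives $\int\sqrt{dP\,dP'}\ge e^{-K/2}$. Cauchy–Schwarz then gives $1-\|P-P'\|_{\rm TV}\ge e^{-K}/2$.

A network of depth $r(m+1)-1$ is a composition of $r$ networks of depth $m$. Each contracts total variation by a factor of at most $1-e^{-K}/2$. For $r=\lceil2e^K\rceil$, the final distance is at most $1/e<1/2$. For one bit, this distance equals the optimal advantage. ∎

Let $P^u$ be the true law of $(\omega_\ell)$ for input $u$, and let $a_\ell^u$ be the inhibitory part of $X_\ell^u$. Under $P^u$, conditional on the past and on $\xi_\ell$ and $\eta_\ell^E$,

$$
z_\ell\sim N(a_\ell^u+\xi_\ell\mathbf 1,\ \sigma_U^2I).
$$

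Define a reference law $Q$ under which $\xi_\ell$ and $\eta_\ell^E$ keep their laws, while the $z_\ell$ are independent of them and of each other, with

$$
z_\ell\sim N(\tfrac12\mathbf 1,\Sigma),\qquad\Sigma=\sigma_U^2I+\sigma_C^2\mathbf 1\mathbf 1^{\mathsf T}.
$$

Lemma 2 applies under $Q$. Let $\Lambda_\ell$ be the logarithm of the ratio of these two Gaussian densities at $z_\ell$. On the first $m$ layers, $dP^u/dQ=\exp\sum_{\ell<m}\Lambda_\ell$.

With $v=a_\ell^u-\frac12\mathbf 1$, the formula for Gaussian relative entropy gives

$$
\mathrm E_{P^u}[\Lambda_\ell\mid\text{past}]=\tfrac12\log(1+\kappa\sigma_C^2)+\tfrac12v^{\mathsf T}\Sigma^{-1}v\le\Gamma,\tag{11}
$$

$$
\mathrm E_Q[-\Lambda_\ell\mid\text{past}]=\kappa\sigma_C^2-\tfrac12\log(1+\kappa\sigma_C^2)+\frac{|v|^2}{2\sigma_U^2}\le\kappa\big(\sigma_C^2+\tfrac18\big).\tag{12}
$$

**Upper bounds in Theorem 3(b) and (c).** Let $n\ge2k$ and $m=\lceil\log(n/k)/\log(1/\theta)\rceil$, so that $n\theta^m\le k$. Define $\nu$ by drawing $\omega_0,\dots,\omega_{m-1}$ from $Q$ and setting $y_m=X_m^u+\xi_m\mathbf 1+\eta_m$.

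Compare the joint law of $(\omega_0,\dots,\omega_{m-1},\xi_m,y_m)$ with the true joint laws for inputs $u$ and $u'$. The chain rule, (12) and data processing give

$$
\mathrm{KL}(\nu\|P)+\mathrm{KL}(\nu\|P')\le2m\kappa\big(\sigma_C^2+\tfrac18\big)+\frac{\mathrm E_Q|X_m^u-X_m^{u'}|^2}{2\sigma_U^2}.
$$

By Lemma 2, the last term is at most $n\theta^m/(2\sigma_U^2)\le\kappa/2$. Lemma 3 now yields

$$
L_k(n)\le C\log(n/k)\,(n/k)^{C\kappa},\qquad C=C(\sigma_C).
$$

This implies both upper bounds.

**Proof of Theorem 3(a).** Put $Y_\ell=j(\xi_\ell)-\Lambda_\ell$ and $S_\ell=\sum_{r<\ell}Y_r$. Changing measure and applying Lemma 2 gives

$$
\mathrm E_{P^u}\big[\Delta_{\ell,i}e^{S_\ell}\big]=\mathrm E_Q\Big[\Delta_{\ell,i}\prod_{r<\ell}e^{j(\xi_r)}\Big]\le1.\tag{13}
$$

By (11), the conditional mean of $Y_\ell$ under $P^u$ is at least $R-\Gamma>0$. Also $|\Lambda_\ell|\le C(1+\xi_\ell^2+|\eta_\ell^I|^2)$, where $\eta_\ell^I$ is the uncorrelated noise of the $k$ inhibitory neurons and $C$ depends only on $k,\sigma_C,\sigma_U$. With Lemma 1, this bounds a conditional exponential moment of $|Y_\ell|$, uniformly in the network and the past. A Taylor expansion therefore provides $s>0$ and $\lambda<1$, independent of $n$ and of the network, such that

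$$
\mathrm E_{P^u}[e^{-sY_\ell}\mid\text{past}]\le\lambda .
$$

Since $\Delta_{\ell,i}\le1$, Hölder's inequality and (13) give

$$
\mathrm E_{P^u}\Delta_{\ell,i}\le\mathrm E_{P^u}\Delta_{\ell,i}^{s/(1+s)}\le\big(\mathrm E_{P^u}e^{-sS_\ell}\big)^{1/(1+s)}\le\vartheta^\ell,
$$

where $\vartheta=\lambda^{1/(1+s)}<1$. The chain rule, now comparing the two true joint laws, yields

$$
\begin{aligned}
\mathrm{KL}(P\|P')&\le\frac1{2\sigma_U^2}\,\mathrm E_{P^u}\Big[\sum_{\ell<m}|a_\ell^u-a_\ell^{u'}|^2+|X_m^u-X_m^{u'}|^2\Big]\\
&\le\frac\kappa{2(1-\vartheta)}+\frac{n\vartheta^m}{2\sigma_U^2}.
\end{aligned}
$$

For $m=\lceil\log n/\log(1/\vartheta)\rceil$, this is bounded independently of $n$. Lemma 3 with $\nu=P$ gives $L_k(n)=O(\log n)$. The matching lower bound follows from $L_k(n)\ge L_0(n)$ and Theorem 1. ∎

### G. Lower bounds with inhibition

Let $f$ be a smooth sigmoid, and let $g(v)=f(wv+b)$ with $w>0$. Each layer has two excitatory pools, labelled $1$ and $2$, of $N=\lfloor(n-k)/2\rfloor$ neurons each. It also has a pool $I$ of $k$ inhibitory neurons. With bars denoting pool means, set

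$$
x^1_{\ell+1}=g(\bar y^1_\ell-\bar y^I_\ell),\qquad x^2_{\ell+1}=x^I_{\ell+1}=g(\bar y^2_\ell-\bar y^I_\ell).
$$

Initially $x^2_0=x^I_0=1/2$, and $x_0^1\in\{0,1\}$ is the bit. The readout is the sign of $\bar y_L^1-\bar y_L^2$.

The correlated noise cancels exactly. The difference $d_\ell=x^1_\ell-x^2_\ell$ obeys

$$
d_{\ell+1}=g(\zeta_\ell+d_\ell+\chi_\ell)-g(\zeta_\ell),\tag{14}
$$

where $\zeta_\ell=\bar\eta^2_\ell-\bar\eta^I_\ell$ and $\chi_\ell=\bar\eta^1_\ell-\bar\eta^2_\ell$. These have variances $\tau^2=1/\kappa+\sigma_U^2/N$ and $2\sigma_U^2/N$, respectively. The pairs $(\zeta_\ell,\chi_\ell)$ are independent across layers.

We control $d_\ell$ through a negative moment, a device familiar from the two-point motion of stochastic flows [15].

**Lemma 4.** Suppose that $\gamma>0$, $\epsilon\in(0,1)$ and $s_0\in(0,1/2]$ satisfy

$$
\lambda:=\sup_{|s|\le s_0}\mathrm E\big[\big((1-\epsilon)\,g'(\tau Z+s)\big)^{-\gamma}\big]<1 .
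$$

Then for $0<\delta<s_0$, the error probability at depth $L$ is at most

$$
(L+1)\left[\frac{(\delta/s_0)^\gamma}{1-\lambda}+2\exp\Big(-\frac{N\epsilon^2\delta^2}{4\sigma_U^2}\Big)\right].\tag{15}
$$

*Proof.* Take $d_0=1/2$. The case $d_0=-1/2$ is the same with signs reversed. Let $\mathcal G_\ell$ be the event that $d_r\ge\delta$ and $|\chi_r|\le\epsilon\delta$ for all $r<\ell$. For $d>0$ define $U(d)=(s_0/\min\{d,s_0\})^\gamma$.

On $\mathcal G_{\ell+1}$, put $d=\min\{d_\ell,s_0\}$. By (14) and monotonicity of $g$,

$$
d_{\ell+1}\ge d\int_0^1(1-\epsilon)\,g'\big(\zeta_\ell+t(1-\epsilon)d\big)\,dt>0 .
$$

Jensen's inequality then gives

$$
U(d_{\ell+1})\le1+U(d_\ell)\int_0^1\Big((1-\epsilon)\,g'\big(\zeta_\ell+t(1-\epsilon)d\big)\Big)^{-\gamma}dt .
$$

The right side does not involve $\chi_\ell$, and $\zeta_\ell$ is independent of $d_\ell$ and $\mathcal G_\ell$. Hence $u_\ell=\mathrm E[U(d_\ell);\mathcal G_\ell]$ satisfies $u_0=1$ and $u_{\ell+1}\le1+\lambda u_\ell$. Therefore $u_\ell\le1/(1-\lambda)$.

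By Markov's inequality, the first term in the brackets of (15) bounds $P(\mathcal G_\ell\cap\{d_\ell<\delta\})$. The second bounds $P(|\chi_\ell|>\epsilon\delta)$. Summing over $\ell\le L$ bounds $P(\mathcal G_{L+1}^c)$. On $\mathcal G_{L+1}$, the readout $d_L+\chi_L$ is positive. ∎

**Lower bound in Theorem 3(b).** Since $\kappa>\kappa_f$, rescaling the gain in (6) provides $w$ and $b$ with $\mathrm E\log g'(Z/\sqrt\kappa)>0$.

The lower bound on $f'$ makes small negative moments finite. As $\gamma\downarrow0$, the quotient $(X^{-\gamma}-1)/\gamma$ decreases to $-\log X$. Hence $\mathrm E[g'(Z/\sqrt\kappa)^{-\gamma}]<1$ for all small $\gamma>0$.

Fix $\gamma$ small enough for dominated convergence to make $(s,\tau)\mapsto\mathrm E[g'(\tau Z+s)^{-\gamma}]$ continuous near $(0,\kappa^{-1/2})$. For sufficiently small $\epsilon$ and $s_0$, Lemma 4 then applies for all large $n$, with $\lambda$ bounded away from one.

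With $\delta=n^{-1/4}$, the bracket in (15) is $O(n^{-\gamma/4})$. The error is thus at most $1/4$ up to a depth of order $n^{\gamma/4}$. ∎

**Lower bound in Theorem 3(c).** Take $b=0$, $w=8/c_0$ and $\epsilon=1/2$, and put $c_2=c_1w^2$. Then $\frac12g'(v)\ge4e^{-c_2v^2}$. If $n\ge6k$, then $N\ge n/3$ and $\tau^2\le2/\kappa$. Choose

$$
\gamma=\frac\kappa{16c_2},\qquad s_0=\min\Big\{\frac12,\sqrt{\frac{\log2}{2c_2}}\Big\}.
$$

Using $(\tau Z+s)^2\le2\tau^2Z^2+2s^2$, we find

$$
\lambda\le4^{-\gamma}e^{2\gamma c_2s_0^2}\,(1-4\gamma c_2\tau^2)^{-1/2}\le\sqrt2\;2^{-\gamma}.
$$

For $\kappa\ge16c_2$, this is at most $1/\sqrt2$.

Take $\delta=(k/n)^{1/4}$, with $n/k\ge s_0^{-8}$. The bracket in (15) is then at most

$$
4\,(k/n)^{\gamma/8}+2\exp\big(-\kappa\sqrt{n/k}/48\big)\le6\,(n/k)^{-c'\kappa},
$$

where $c'>0$ depends only on $f$. Once $\kappa$ and $n/k$ exceed a sufficiently large constant, the error is at most $1/4$ at depth $\lceil(n/k)^{c'\kappa/2}\rceil$. This proves the lower bound in (7). ∎
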